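# Removing Outliers Without a Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Kalai (2017) tune a $b$-bit outlier parameter on a repository of labeled datasets. They also escape Kleinberg's impossibility theorem by letting the repository supply a scale. We determine how much an outlier rule can achieve when no scale carries over to the new data. Our rules act on $n$ outlier scores and are scale-invariant and consistent. For the hardest distribution of outlier sets, the best family of $2^b$ rules has expected distance $\log_2(\log_2 n/b)\pm O(1)$ from the true set to its nearest possible output, provided $5\log_2\log_2\log_2 n\le b\le\log_2 n$. For a single rule the answer is $(1+o(1))\log_2\log_2 n$. The lower bounds apply to actual mistakes, whatever the size of the repository. When outliers are a minority and are very strongly separated, an efficient randomized rule makes $O(\log\log n)$ mistakes with high probability, which is optimal. Our main tool extends the LYM inequality: for fixed $r\ge1$, the largest LYM weight of the radius-$r$ neighborhood of an antichain is $\Theta(n^{1-2^{-r}})$.

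## 1. Introduction

Deciding which points are outliers requires some idea of how far is too far. Suppose five points lie at distances $1,1,3,9,27$ from the center of a dataset. One could defend removing one, two or three of them. Labeled datasets measured in the same units can settle the question by supplying a threshold. However, if those datasets record kilograms and the new one records seconds, the threshold means nothing.

The meta-unsupervised learning framework of Garg and Kalai (2017) contains a response to each situation. Their Theorem 2 takes a scale from the repository, and so reconciles richness and consistency (Kleinberg, 2003) with invariance under a *joint* rescaling of training and test data. Their Section 3.2 needs no common scale. It removes the fraction $\theta$ of points farthest from the mean, and learns the $b$-bit number $\theta$. Viewed as a function of those distances, each such rule is scale-invariant and consistent. But the family is far from rich. When the number of outliers varies uniformly between datasets, it misses the true set by $\Omega(n/2^b)$ points on average, even if $\theta$ is chosen separately for each dataset. We ask how far this can be improved under the same two axioms.

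Other responses to Kleinberg's theorem change the object being axiomatized (Ackerman & Ben-David, 2008; Kuroda *et al.*, 2026) or weaken consistency (Cohen-Addad *et al.*, 2018). We keep the axioms and count the points that they cost. Kleinberg showed that the possible outputs of a scale-invariant, consistent clustering function form an antichain, and the same holds for outlier rules. The question therefore becomes how much of the Boolean cube can lie near an antichain.

The LYM inequality (Lubell, 1966) answers this at distance zero. The closest earlier work concerns distance one. Füredi *et al.* (1990) constructed an antichain whose shadow covers a constant fraction of the cube, and Kostochka (1989) bounded that fraction away from one. At the other extreme, the codes of Berger (1961) give an antichain within distance about $\log_2 n$ of every set. Recent work studies antichains that are also packings (Gunby *et al.*, 2022) and maximal antichains of small weight (Horn *et al.*, 2026). We know of no earlier determination of the weight of larger neighborhoods, or of the order of the least covering radius.

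We make three contributions. First, we show that the largest LYM weight of the radius-$r$ neighborhood of an antichain is $n^{1-2^{-r}}$, up to factors polynomial in $r$ (Theorems 1 and 2). We also show that the least covering radius of an antichain is $\Theta(\log\log n)$.

Next, we find how close to rich a $b$-bit family of scale-invariant, consistent rules can be (Theorem 3). Unless $b$ is very small, the answer is $\log_2(\log_2 n/b)$ up to an additive constant, compared with order $n/2^b$ for removing a fraction.

Finally, being able to output a good set is weaker than finding it. We give an efficient rule that does find it, up to $O(\log\log n)$ points and with high probability, under a strong separation assumption (Theorem 4). No scale-invariant, consistent rule improves on this order.

## 2. Outlier Preliminaries

Logarithms are base 2 unless written $\ln$. A *problem* is a vector of scores $s\in(0,\infty)^n$, such as distances from the mean, with a ground-truth set $S\subseteq[n]$ of outliers. The other points are *inliers*. A *rule* $R$ maps each score vector to a set $R(s)\subseteq[n]$ of flagged points, and makes $|R(s)\triangle S|$ mistakes. Kleinberg's axioms take the following form for scores.

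**Scale-Invariance.** $R(\alpha s)=R(s)$ for all $s$ and all $\alpha>0$.

**Richness.** Every subset of $[n]$ is in the range of $R$.

**Consistency.** If $s'\ge s$ on $R(s)$ and $s'\le s$ off $R(s)$, then $R(s')=R(s)$.

Flagging the scores that exceed a threshold taken from the repository is rich and consistent. It is the analogue of the construction in Garg and Kalai's Theorem 2. If the answer must not depend on the units of the new dataset, however, the learned rule must itself be scale-invariant. We call a rule *admissible* if it is scale-invariant and consistent.

A family of sets is an *antichain* if no member contains another. It is a *down-set* if it is closed under taking subsets, and an *up-set* if it is closed under taking supersets.

A nonempty down-set $\mathcal D$, positive weights $w_x$ and a priority order on $[n]$ define a *greedy rule*. It scans the points by decreasing $w_xs_x$, breaking ties by priority. It flags a point whenever doing so keeps the flagged set in $\mathcal D$. Removing the top $\theta$ fraction is the case of equal weights and $\mathcal D=\{T:|T|\le\theta n\}$. The next lemma adapts Kleinberg's antichain characterization.

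**Lemma 1.** *The range of an admissible rule is an antichain. Every greedy rule is admissible, and its range consists of the maximal members of $\mathcal D$. Hence every nonempty antichain is the range of an admissible rule.*

*Proof.* Suppose $R$ is admissible and $R(s)\subseteq R(s')$. Rescale $s'$ so that $s'\le s$ everywhere. Let $s''$ equal $s$ on $R(s')$ and equal $s'$ elsewhere. Consistency gives both $R(s'')=R(s)$ and $R(s'')=R(s')$.

A greedy rule is clearly scale-invariant and outputs a maximal member of $\mathcal D$. Each maximal member is output when its points have sufficiently large scores.

For consistency, let $T=R(s)$, and raise scores on $T$ and lower them elsewhere. A member of $T$ that preceded a nonmember still does so. By induction along the new scan, every member of $T$ is flagged, because $T\in\mathcal D$. Every nonmember is rejected, because the points that blocked it before have already been flagged. □

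For a family $\mathcal A$, let $N_r(\mathcal A)$ consist of the sets within Hamming distance $r$ of some member. The *LYM weight* of a family is
$$L(\mathcal F)=\sum_{S\in\mathcal F}\binom n{|S|}^{-1}.$$
It equals the expected number of members of $\mathcal F$ on a uniformly random maximal chain. The whole cube has weight $n+1$, while an antichain has weight at most 1.

## 3. Neighborhoods of antichains

Fix an integer $r\ge1$. For an integer $D\ge1$, call $S$ *$D$-ripe* for an up-set $\mathcal U$ if there is a random set $A$ such that $|A|\le r$ and $S\cup A\in\mathcal U$ always hold, and
$$\Pr[G\subseteq A]\le\left(\frac{D}{16rn}\right)^{|G|}\quad\text{for every nonempty }G\subseteq[n].$$
Ripeness for a down-set is defined in the same way, with $S\setminus A$ in place of $S\cup A$.

This is the spread condition from the study of sunflowers and thresholds (Rossman, 2014; Alweiss *et al.*, 2021; Frankston *et al.*, 2021). From that literature we borrow the following elementary lemma, and the device of passing to a largest popular kernel.

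**Lemma 2.** *Suppose $S$ is $D$-ripe for an up-set $\mathcal U$, and $h\ge1$ is an integer. Add $hD$ uniformly random new elements to $S$, or all remaining elements if there are fewer. The result is in $\mathcal U$ with probability at least $1-2^{-h}$. The same holds for down-sets and random deletions.*

*Proof.* Supersets of $S$ are also ripe, so it suffices to treat $h=1$. Since $[n]\in\mathcal U$, we may assume $D<n-|S|$.

Let $W$ contain each element of $[n]$ independently with probability $p=D/(4n)$, and put $Z=\mathrm E_A\big[p^{-|A|}\mathbf 1(A\subseteq W)\big]$. Then $\mathrm E Z=1$. If $A'$ is an independent copy of $A$, then
$$\mathrm E Z^2=\mathrm E\,p^{-|A\cap A'|}\le\mathrm E_A\sum_{G\subseteq A}p^{-|G|}\Pr[G\subseteq A']\le\Big(1+\frac1{4r}\Big)^r<\frac43.$$
By Cauchy–Schwarz, $Z>0$ with probability at least $3/4$, and in that case $S\cup W\in\mathcal U$. By Markov's inequality, $|W\setminus S|>D$ with probability at most $1/4$.

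We can generate $W\setminus S$ as an initial segment, of independent binomial length, of a random ordering of $[n]\setminus S$. So the first $D$ elements of that ordering suffice with probability at least $1/2$. Taking complements gives the statement for down-sets. □

### 3.1. Bounding the neighborhood

If a random chain often passes near an antichain, then many of these visits share some of their edits, while the remaining edits are spread out. The chain is likely to perform spread-out edits on its own: insertions as it moves forward, and deletions as it moves backward. This produces two comparable members of the antichain.

**Theorem 1.** *For all $n,r\ge1$ and every antichain $\mathcal A\subseteq2^{[n]}$,*
$$L(N_r(\mathcal A))\le2^{13}r^2\,n^{1-2^{-r}}.$$

*Proof.* For each $S\in N_r(\mathcal A)$, fix a nearest member $T(S)\in\mathcal A$. Let $F(S)$ be the set of at most $r$ edits, each of the form "insert $x$" or "delete $x$", that turn $S$ into $T(S)$.

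For a set $K$ of edits on distinct elements, let $S^K$ be the result of applying them to $S$. Inserting a present element or deleting an absent one has no effect. Define the up-set and down-set
$$\mathcal U_K=\{S:S^K\supseteq T\text{ for some }T\in\mathcal A\},\qquad\mathcal D_K=\{S:S^K\subseteq T\text{ for some }T\in\mathcal A\}.$$
Put $h=r+2$ and $B=2^{10}rh$. For $0\le j\le r$, put
$$\gamma_j=Bn^{-2^{j-r}},\qquad D_j=\Big\lfloor\frac{\gamma_jn}{8h}\Big\rfloor.$$
Since $\gamma_jn\ge B$, we have $D_j\ge\gamma_jn/(16h)\ge1$.

Let $S_0\subset\dots\subset S_n$ be a uniformly random maximal chain. Set $S_t=\emptyset$ for $t<0$ and $S_t=[n]$ for $t>n$. Call a time $t\in\{0,\dots,n\}$ *regular* if $S_t\in N_r(\mathcal A)$ and the following hold for every $K\subseteq F(S_t)$, with $D=D_{|K|}$:

- if $S_t$ is $D$-ripe for $\mathcal U_K$, then $S_{t+hD}\in\mathcal U_K$;
- if $S_t$ is $D$-ripe for $\mathcal D_K$, then $S_{t-hD}\in\mathcal D_K$.

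Both $F(S_t)$ and ripeness depend only on $S_t$. Given any value of $S_t$ in $N_r(\mathcal A)$, Lemma 2 therefore shows that $t$ fails to be regular with probability at most $2\cdot2^r\cdot2^{-h}=1/2$. So $L(N_r(\mathcal A))$ is at most twice the expected number of regular times. As $2B\le2^{13}r^2$, it suffices to prove that every chain has fewer than $\gamma_0n$ regular times.

Suppose some chain has at least $\gamma_0n$. Let $\Gamma_K$ be its set of regular times $t$ with $K\subseteq F(S_t)$. Choose $K$ of the largest size $j\le r$ for which $g:=|\Gamma_K|\ge\gamma_jn$. Such a set exists because $K=\emptyset$ qualifies.

Let $G$ be any set of $i\ge1$ edits disjoint from $K$. If $j+i>r$, then $\Gamma_{K\cup G}$ is empty. Otherwise, the choice of $K$ gives
$$\frac{|\Gamma_{K\cup G}|}{g}\le\frac{\gamma_{j+i}}{\gamma_j}=\Big(\frac{\gamma_j}B\Big)^{2^i-1}\le\Big(\frac{\gamma_j}B\Big)^i.$$
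Consequently, if $t$ is uniform on any set of at least $g/4$ times in $\Gamma_K$, then
$$\Pr[G\subseteq F(S_t)]\le\Big(\frac{4\gamma_j}B\Big)^i\le\Big(\frac{D_j}{16rn}\Big)^i.\tag{1}$$

Take $t$ uniform on the first $\lceil g/4\rceil$ times in $\Gamma_K$, and let $t_1$ be the last of these times. Let $A$ be the set of elements inserted by $F(S_t)\setminus K$. Then
$$(S_{t_1}\cup A)^K\supseteq(S_t\cup A)^K\supseteq T(S_t).$$
By (1), $S_{t_1}$ is $D_j$-ripe for $\mathcal U_K$. Since $t_1\in\Gamma_K$, regularity gives $S_u\in\mathcal U_K$ for $u=t_1+hD_j$.

Now take $t$ uniform on the last $\lceil g/4\rceil$ times in $\Gamma_K$, and let $t_2$ be the first of these times. If $A$ is the set of elements deleted by $F(S_t)\setminus K$, then $(S_{t_2}\setminus A)^K\subseteq T(S_t)$. In the same way we obtain $S_v\in\mathcal D_K$ for $v=t_2-hD_j$.

Finally,
$$v-u\ge\frac{g-1}2-\frac{\gamma_jn}4\ge\frac B4-\frac12>r.$$
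Thus $0\le u<v\le n$, and $S_v\setminus S_u$ contains an element untouched by $K$. It follows that $T\subseteq S_u^K\subsetneq S_v^K\subseteq T'$ for some $T,T'\in\mathcal A$, a contradiction. □

### 3.2. Matching the bound

We now show that the exponent is correct for every $r$. The building block is a random monotone DNF (Talagrand, 1996), which Chen *et al.* (2017) used in two levels for property testing. Here each inserted element completes a term that narrows down the size of the set. Each insertion roughly squares the relative precision.

**Theorem 2.** *Let $1\le r\le n/2$, $0<\epsilon\le1/2$ and $H=120r^2\epsilon^{-1}\ln(2r/\epsilon)$. There is a random list of at most $6Hn^{2^{-r}}$ antichains such that each fixed $S\subseteq[n]$ is within distance $r$ of one of them with probability at least $1-\epsilon$. In particular, some antichain has*
$$L(N_r(\mathcal A))=\Omega\big(r^{-3}n^{1-2^{-r}}\big).$$

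*Proof.* We handle sets of size at most $n/2$ with $3Hn^{2^{-r}}$ antichains. Complementing their members handles the remaining sets.

*Intervals.* Let $M$ be the largest power of two that is at most $\max(1,n/H)$. Let $\kappa$ be the least power of two that is at least $n^{2^{-r}}$. Put $\ell_j=\max(1,M/\kappa^{2^j})$ for $0\le j\le r$, so that $\ell_r=1$.

At level $j$, cut the nonnegative integers into consecutive intervals of length $\ell_j$. These intervals form a forest under inclusion. Keep the trees whose roots meet $[0,n/2]$. Their number is at most
$$\frac n{2\ell_0}+1\le H\kappa+1\le3Hn^{2^{-r}}.$$

*Terms.* Consider a level-$j$ interval $I=[a,a+\ell)$ of length $\ell>1$. Its number $c$ of children satisfies
$$c\le\kappa^{2^j}=M/\ell\le n/(H\ell).\tag{2}$$
Put
$$\rho=r\ell,\qquad k=1+\Big\lfloor\frac a{2\rho}\Big\rfloor,\qquad u=a+2\rho,\qquad\eta=\frac\epsilon{2rc}.$$
For each child of $I$, declare each $k$-subset of $[n]$ a *term* of that child with probability $\eta/\binom uk$. All choices are independent.

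We have $u/k\le4\rho$. If $k\ge2$, then $k-1\le a/(2\rho)$, so
$$\binom u{k-1}\Big/\binom a{k-1}=\prod_{i=0}^{k-2}\Big(1+\frac{2\rho}{a-i}\Big)\le\Big(1+\frac{4\rho}a\Big)^{k-1}\le e^2.$$
For $k=1$ this ratio is 1. In both cases,
$$\binom uk\le\frac uk\binom u{k-1}\le30\rho\binom a{k-1}.\tag{3}$$

*Antichains.* Assign to each root the family of sets $T$ with the following two properties. First, $|T|-r$ lies in the root. Second, for each interval $I$ of length greater than one that contains $|T|-r$, the set $T$ contains a term of the child containing $|T|-r$, and no term of any other child of $I$.

Suppose $T\subsetneq T'$ both belonged to this family. Then $|T|-r$ and $|T'|-r$ would lie in different children of some interval, and $T'$ would contain terms of both children. So the family is an antichain.

*Covering.* Fix $S$ with $|S|\le n/2$. At most $r$ intervals of length greater than one contain $|S|$. Consider one of them, with parameters as above.

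At least $\frac n2\binom a{k-1}$ sets of size $k$ have exactly one element outside $S$. By (2) and (3), the expected number of these that are terms of the child containing $|S|$ is at least
$$\frac{\eta n}{60\rho}=\frac{\epsilon n}{120r^2c\ell}\ge\ln\frac{2r}\epsilon.$$
By independence, there is no such term with probability at most $\epsilon/(2r)$.

If every one of these intervals supplies a term, add the missing elements to $S$ and pad to a set $T$ of size $|S|+r$. Make all choices lexicographically. Then $T$ depends only on terms of intervals containing $|S|$, so it is independent of all other terms.

For each interval considered we have $|T|\le u$. Hence $T$ contains a term of a wrong child with conditional probability at most $c\eta=\epsilon/(2r)$. A union bound gives total failure probability at most $\epsilon$.

For the last statement take $\epsilon=1/2$. The neighborhoods of the $O(r^3n^{2^{-r}})$ antichains then have expected total weight at least $(n+1)/2$. □

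### 3.3. Covering every set

Theorem 2 may leave some sets uncovered. To cover all of them, we iterate Berger's idea of recording a count. We store each count in a Hamming syndrome, which can be rewritten by changing a single bit.

**Lemma 3.** *Some antichain is within distance $2\log\log n+O(1)$ of every subset of $[n]$.*

*Proof.* Assume $n$ is large. Put $a_1=\lceil\frac12\log(n+1)\rceil$ and $a_{i+1}=\lceil(a_i+1)/2\rceil$, stopping at $a_J=2$. Then $J\le\log\log n+O(1)$.

For $1\le i\le J$, reserve a block $X_i$ with two halves, each labeled by the nonzero vectors of $\mathbb F_2^{a_i}$. Reserve also a partner for each of the six points of $X_J$. This uses $O(\sqrt n)$ points, and the rest form $X_0$.

The *syndrome* of $T$ on $X_i$ is the pair of sums of the labels of $T$ in the two halves, read as a $2a_i$-bit number. Note that $|X_{i-1}|<2^{2a_i}$. Let $\mathcal A$ consist of the sets $T$ whose syndrome on each $X_i$ equals $|T\cap X_{i-1}|$, and which contain exactly one point of each partner pair.

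Any syndrome can be reached by at most two changes. Correcting $X_1,\dots,X_J$ in turn, and then the partners, brings any set into $\mathcal A$ with at most $2J+6$ changes.

If $T\subseteq T'$ both lie in $\mathcal A$, they agree on the partner pairs, and so on $X_J$. Agreement on $X_i$ forces equal counts on $X_{i-1}$, and hence agreement there. Thus $T=T'$. □

## 4. The price of scale-invariance

Let $\nu_*$ be the distribution that draws a size uniformly from $\{0,\dots,\lfloor n/2\rfloor\}$ and then a uniform set of that size. Under $\nu_*$, the size is at expected distance $\Omega(n/m)$ from any list of $m\le n/4$ prescribed sizes. This is the bound for removing a fraction that was quoted in the introduction.

### 4.1. Choosing among $2^b$ rules

For a family $\mathcal C$ of rules, put
$$\operatorname{dist}(S,\mathcal C)=\min_{R\in\mathcal C}\min_s|R(s)\triangle S|.$$
This measures the failure of Richness. It is also a lower bound on the mistakes made on any problem with ground truth $S$, even if the rule is selected with knowledge of $S$. Define
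$$\Delta(n,b)=\sup_\nu\ \min_{\mathcal C}\ \mathrm E_{S\sim\nu}\operatorname{dist}(S,\mathcal C),$$
where $\nu$ ranges over distributions on $2^{[n]}$ and $\mathcal C$ over families of at most $2^b$ admissible rules.

**Theorem 3.** *For sufficiently large $n$ and every integer $b$ with $5\log\log\log n\le b\le\log n$,*
$$\log\frac{\log n}b-7\le\Delta(n,b)\le\log\frac{\log n}b+6.$$
*For smaller $b\ge0$, we have $\Delta(n,b)=\log\log n\pm O(\log\log\log n)$. The lower bounds hold for $\nu=\nu_*$.*

*Proof.* Write $\Lambda=\log\log n$. In the first range of $b$, put $m=2^b\ge\Lambda^5$ and $x=\log(\log n/b)\in[0,\Lambda]$.

For the lower bound, let $r=\lfloor x\rfloor-5$. We may assume $r\ge1$, since otherwise the claim is trivial. Then $n^{2^{-r}}\ge m^{32}$ and $r\le m$. Every family $\mathcal F$ satisfies $\nu_*(\mathcal F)\le2L(\mathcal F)/n$. So Lemma 1 and Theorem 1 give
$$\Pr_{S\sim\nu_*}[\operatorname{dist}(S,\mathcal C)\le r]\le2^{14}mr^2n^{-2^{-r}}\le m^{17-32}\le\frac1m.\tag{4}$$
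The expected distance is at least $r(1-1/m)\ge r-1\ge x-7$.

For the upper bound, apply Theorem 2 with $r=\lceil x\rceil+2$ and $\epsilon=1/\Lambda$. Add the antichain of Lemma 3, and discard any empty antichains. As $n^{2^{-r}}\le m^{1/4}$, the list has $O(m^{1/4}\Lambda^3\log\Lambda)$ members, which is at most $m$ for large $n$.

By Lemma 1, these antichains are ranges of admissible rules. Every fixed set has expected distance at most $r+\epsilon(2\Lambda+O(1))\le x+6$ from the list. Averaging over $\nu$ yields one list that attains this bound.

Now let $b<b_0=\lceil5\log\Lambda\rceil$. The lower bound for $b_0$ gives $\Delta(n,b)\ge\Lambda-\log b_0-7$.

For the upper bound, reserve $2b_0$ points. Apply the first part, with $b_0$ bits, to the marginal of $\nu$ on the other points. Give each resulting antichain a different $b_0$-subset of the reserved points, and add that subset to all its members. The union is a single antichain, so $\Delta(n,b)\le\Delta(n,0)\le\Lambda+6+2b_0$. □

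**Corollary 1.** *Let $\mu$ be any distribution over problems whose ground truth has distribution $\nu_*$. Suppose a learner outputs an admissible rule, using a repository of any size. With probability $1-o(1)$, this rule makes at least $(1-o(1))\log\log n$ mistakes on a fresh problem from $\mu$.*

*Proof.* Condition on the repository and on the learner's randomness, and apply (4) with $b=b_0$. □

By (4) and Lemma 3, the least covering radius of an antichain also lies between $(1-o(1))\log\log n$ and $2\log\log n+O(1)$.

### 4.2. Recovering separated outliers

For $\beta\ge1$, call a problem *$\beta$-separated* if $|S|\le n/2$ and, for some unknown $\alpha>0$, all inlier scores lie in $[\alpha,\beta\alpha]$ and all outlier scores exceed $\beta^n\alpha$. For $\beta=1$, this says that the inliers share one score and the outliers score higher.

These problems are easy if Consistency is dropped: flag the scores exceeding $\beta$ times the minimum. Yet Corollary 1 applies to them. We show that its order is attained.

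**Theorem 4.** *Let $n$ be sufficiently large, $\beta\ge1$ and $1/\log n\le\delta\le1/2$. There is a distribution over admissible rules, each computable with polynomially many arithmetic operations, with the following property. On each fixed $\beta$-separated problem, with probability at least $1-\delta$, the rule flags every outlier and at most $7\log\log n+O(\log^2(1/\delta))$ inliers.*

*Proof.* Put $d_1=\lceil56/\delta\rceil$ and $d_{i+1}=d_i^2$, and let $J$ be least with $d_J^7>n$. For large $n$ we have $J\ge2$, $d_J\le n^{2/7}$ and $J\le\log\log n$. Put $g=\lceil\log(7d_1^3+8)\rceil$.

*The rule.* Choose a uniformly random priority order, and give the point in position $p$ weight $\beta^{-p}$. Cut the order into consecutive regions $X_0,\dots,X_{J+1}$. All regions but the last are cut into consecutive groups. A set $T$ gives each group a digit.

- Region $X_0$ has $g$ groups of $g$ points. A group's digit is 0 if the group is contained in $T$, and 1 otherwise. Both digits are *legal*.
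- For $1\le i\le J$, region $X_i$ has seven groups of $d_i^3$ points. Within a group, the labels $0,\dots,d_i^2-1$ appear in nondecreasing order, each $d_i$ times. Each group has an independent uniform offset modulo $d_i^2$. Its digit is the offset plus the sum of the labels of its points in $T$, reduced modulo $d_i^2$. The digit is *legal* if it is less than $d_i$.
- Region $X_{J+1}$ holds the remaining points. The other regions use only $O(n^{6/7})$ points.

When the digits of $X_i$ are legal, read them as a number $v_i(T)$, most significant digit first. The base is 2 for $i=0$ and $d_i$ otherwise. Call $T$ *valid* if all digits are legal and
$$|T\cap X_{i+1}|=v_i(T)\qquad(0\le i\le J).$$
Use the greedy rule whose down-set $\mathcal D$ consists of $\emptyset$ and all subsets of valid sets. It is admissible by Lemma 1.

To test whether a set has a valid superset, use dynamic programming to list the attainable pairs of count and digit in each group. Combine these into the attainable pairs of count and value in each region, and match consecutive regions in one pass. All values are at most $n^2$, so this takes polynomial time.

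*A nearby valid set.* Fix a $\beta$-separated problem. Define targets $z_i=|S\cap X_{i+1}|+7$ for $i<J$, and $z_J=|S\cap X_{J+1}|$. Each target can be written with the legal digits of its region. Indeed, $z_0<2^g$, $z_J\le n<d_J^7$, and otherwise $z_i\le7d_i^6+7<d_i^7$. So every group has a target digit. Consider the following event.

1. Every group of $X_0$ contains an inlier.
2. Every other group has an illegal digit under $S$, and contains an inlier whose addition gives the target digit.

The first condition fails with probability at most $g2^{-g}\le\delta/2$.

For a group of $X_i$ with $i\ge1$, the digit under $S$ is legal with probability $1/d_i$. Because of the offset, the required label is uniform and independent of the priority order. So all points carrying it are outliers with probability at most $2^{-d_i}$. The second condition therefore fails with probability at most $\sum_i14/d_i\le28/d_1\le\delta/2$.

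Assume both conditions hold, and extend $S$ to a set $T^*$ as follows. In a group of $X_0$, add every inlier if the target digit is 0, and every inlier but the last if it is 1. In every other group, add the first inlier with the required label. Then $T^*$ is valid and $|T^*\setminus S|\le g^2+7J$.

Any valid $T\supseteq S$ contains an inlier in every group of $X_1,\dots,X_J$, since the digits under $S$ are illegal. Hence
$$v_i(T)=|T\cap X_{i+1}|\ge z_i\qquad(0\le i\le J).\tag{5}$$

*The rule outputs $T^*$.* By separation, the scan visits all outliers first, and then the inliers in priority order. Since $S\subseteq T^*$, the output $T$ contains $S$. It is maximal in $\mathcal D$, and so it is valid.

Suppose $T\ne T^*$, and let $y$ be the first point in priority order on which they differ. Then $y\in T\setminus T^*$, because the greedy rule would have flagged $y$ if it belonged to $T^*$. There are three cases.

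If $y\in X_{J+1}$, the sets agree on $X_J$. Then $|T\cap X_{J+1}|=z_J$, which leaves no room for $y$.

If $y\in X_0$, then $y$ is the last inlier in a group with target digit 1, and $T$ gives that group digit 0. The earlier digits agree, so $v_0(T)<z_0$. This contradicts (5).

If $y\in X_i$ with $1\le i\le J$, the sets agree on $X_{i-1}$. So $T$ has exactly seven inliers in $X_i$, one per group. Hence $y$ precedes the inlier that $T^*$ uses in its group. That inlier is the first with its label, so $y$ has a strictly smaller label.

Let $e\in[d_i,d_i^2)$ be the digit of this group under $S$. Whenever adding a label $\lambda$ gives a legal digit, that digit is $e+\lambda-d_i^2$. So $T$ has a smaller digit than $T^*$ in this group, and the earlier digits agree. Thus $v_i(T)<z_i$, again contradicting (5). □

Taking $\delta=2^{-\sqrt{\log\log n}}$ gives $O(\log\log n)$ mistakes with probability $1-o(1)$. By averaging, every distribution over $\beta$-separated problems has a deterministic admissible rule with this guarantee. When the ground truth has distribution $\nu_*$, Corollary 1 shows that the order is optimal.

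## 5. Conclusion

A repository that supplies a scale makes consistent outlier removal exactly rich. Without a common scale, the best single rule falls short by $(1+o(1))\log\log n$ points on average under the hardest distribution. Within the main range of Theorem 3, each doubling of the parameter length saves one point, up to a bounded total error.

Our constructions use the names of the points. This is unavoidable, since an antichain that is invariant under all permutations contains sets of only one size. The leading constant remains open for covering every set, where it lies between 1 and 2, and for recovery. We also do not know whether $O(\log\log n)$ mistakes are attainable under much weaker separation than Theorem 4 assumes.
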